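# Root-n estimation in general semiparametric regression models with normal Berkson and classical errors: exact corrected scores and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study semiparametric regression when a covariate carries both Berkson and classical error, each normal with known covariance matrix, and the law of the latent covariate is not modeled. When the Berkson error is the larger one, real simulated noise turns the measured covariate into exact copies of the true one. This gives unbiased estimating equations for an arbitrary response model, and a bound, with the best possible constant, on the information lost by not knowing the latent law. Reweighting extends the equations up to a threshold that does not depend on the response model. For a scalar covariate, the critical classical share of the error variance is $2/3$ if the latent covariate is bounded, $2/(3+\rho)$ if it is normal with reliability $\rho$, and $1/2$ if its density has exponential or heavier tails. Below the threshold we construct a root-$n$ asymptotically normal estimator under smoothness and identifiability conditions. For binary responses we prove two further results, assuming latent support of positive Lebesgue measure and a tail condition on the response probabilities. With bounded or normal latent covariates the estimator is efficient without a working model, except possibly at countably many scales of the classical error. Above the threshold the information is zero for a broad class of curves, including the logistic and excess relative risk curves.

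**AMS 2000 subject classifications:** Primary 62G08; secondary 62G20.

**Keywords and phrases:** Berkson error, corrected score, data fission, entire function, measurement error, semiparametric efficiency.

## 1. Introduction

A method for regression with error-prone covariates is called functional if it needs no model for the law of the unobserved covariate. Corrected scores ([20, 24]) are the simplest such methods. Novick and Stefanski ([21]) computed them by adding imaginary noise to the measurement, and Maity and Apanasovich ([17]) carried this device into general semiparametric regression. It requires a criterion that is an entire function of the covariate, which excludes the logistic likelihood. The alternative of Tsiatis and Ma ([27]) and Ma and Carroll ([16]) has no such restriction. However, it requires the solution of an integral equation, is efficient only under a correct working model, and presupposes that the resulting score is nondegenerate. For classical errors, Butucea and Taupin ([2]) obtained root-$n$ rates for many regression functions and asked whether this is possible for all of them.

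The data example of [17] raises the same question in another form. The response is binary, so the theory of that paper does not cover it. The radiation dose is subject to a mixture of Berkson and classical error, as is usual in radiation epidemiology ([23]). Such mixtures have been handled by modeling the latent dose ([14, 18]), by regression calibration ([15]), and by corrections designed for a particular risk model ([19]). Carroll, Delaigle and Hall ([4]) treated nonparametric regression by deconvolution. Root-$n$ results are available for pure Berkson error ([28]), and for the density of the true covariate when the Berkson error is sufficiently smoother than the classical one ([6]). To our knowledge, no root-$n$ functional method has been given for a general regression model with both errors.

Our starting point is that a normal Berkson error makes every response probability an entire function of the latent covariate, with growth controlled by the Berkson variance alone. The two errors therefore compete, and the outcome hardly depends on the regression model. For normal errors with known covariance matrices we prove the following.

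1. If the Berkson covariance exceeds $M$ times the classical one, then $M$ exact copies of the response can be simulated for each subject. The information with the latent law unknown is then at least $M/(M+1)$ times the information with that law known and the classical error suitably inflated. This holds in every dimension and for every model with a square integrable score, and the constant is sharp.
2. If the Berkson covariance exceeds an explicit matrix determined by the classical error and the tails of the latent law, then every smooth identifiable model admits a root-$n$ estimator.
3. For binary responses, under support and tail conditions, this estimator is efficient with no working model when the latent law is bounded or has normal tails. At most countably many scales of the classical error are excepted.
4. Under the same support and tail conditions, the threshold in item 2 is sharp for each member of a large class of binary curves. Beyond it there is no nonzero square integrable unbiased estimating function.

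Several tools are borrowed. Splitting a normal observation by adding and subtracting noise is known as data fission ([13, 22]), and it has been used for empirical Bayes estimation ([11]). Weight functions were used to improve rates in [2], and ridge regularization of infinitely many moment conditions is due to [3]. Chamberlain ([5]) proved results on zero information for binary panel data. Our converse uses an argument in the spirit of Hardy's uncertainty principle ([8]), and our efficiency proof adapts an approximation method of Taylor ([26]).

Section 2 contains the construction, the information inequality and the estimator. Section 3 treats binary responses, Section 4 specializes to the excess relative risk model, and Section 5 lists what remains open. Conditions and the longer proofs are in the appendices.

## 2. Methodology

We observe $n$ independent copies of $(Y,W,Z)$. The true covariate $T$ and its measurement $W$ are $d$-vectors, linked through a latent vector $X$ by

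$$T=X+U_b,\qquad W=X+U_c. \tag{2.1}$$

The errors are independent of each other and of $(X,Z)$. They are normal with mean zero and known positive definite covariance matrices $\Sigma_b$ and $\Sigma_c$. Given $(T,X,W,Z)$, the response vector $Y$ has density $p\{y|T,\eta_0(Z)\}$ with respect to a $\sigma$-finite Borel measure $\nu$. Here $\eta_0(z)=\{\mathcal B_0^{\rm T},\theta_0(z)\}^{\rm T}$, the parameter of interest is $\mathcal B$, and $\theta_0$ is an unknown real function. The law $G_z$ of $X$ given $Z=z$ is unknown. Define

$$q(y|x,\eta)=\mathrm E\,p(y|x+U_b,\eta),\qquad \mathcal S=\partial_\eta\log q\{Y|X,\eta_0(Z)\}.$$

Symmetric matrices are compared in the positive definite order, $\phi_\Sigma$ is the Normal$(0,\Sigma)$ density, and $\iota=\sqrt{-1}$.

We will vary the classical covariance matrix while holding everything else fixed. Suppose it equals $\Sigma$, and condition on $Z=z$. Let $\mathcal N_z(\Sigma)$ be the space of square integrable $\psi(Y,W)$ with $\mathrm E(\psi|X)=0$. Let $\mathcal I_z(\Sigma)$ be the covariance matrix of the projection of $\mathcal S$ on this space, and put $\mathcal J_z(\Sigma)=\mathrm{var}\{\mathrm E(\mathcal S|Y,W)\}$. These are the information matrices for $\eta$ with $G_z$ unknown and known, respectively.

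For a matrix $A\ge0$ partitioned like $\eta$, define the profiled matrix by

$$c^{\rm T}A^{\rm pf}c=\min_b\,(c^{\rm T},b)A(c^{\rm T},b)^{\rm T}.$$

Profiling preserves order and commutes with multiplication by positive constants. Projecting out the scores for $\theta_0$ gives the semiparametric information for $\mathcal B$ (see [16]). With the latent law unknown and known, respectively, it is

$$\mathcal F(\Sigma)=\mathrm E\{\mathcal I_Z(\Sigma)^{\rm pf}\},\qquad \mathcal K(\Sigma)=\mathrm E\{\mathcal J_Z(\Sigma)^{\rm pf}\}.$$

### 2.1. Monte Carlo copies of the true covariate

Let $M\ge1$ be an integer with $M\Sigma_c<\Sigma_b$, and put $\Sigma_M=(\Sigma_c^{-1}-M\Sigma_b^{-1})^{-1}$. Independently of the data and of each other, generate $V_0\sim\text{Normal}(0,\Sigma_M)$ and $V_1,\dots,V_M\sim\text{Normal}(0,\Sigma_b)$. Set

$$\overline V=\Sigma_c\Big(\Sigma_M^{-1}V_0+\Sigma_b^{-1}\sum_{m=1}^MV_m\Big),\qquad W^*=W+V_0-\overline V,\qquad T_m=W+V_m-\overline V.$$

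Then draw $Y_m$ from $p(\cdot|T_m,\eta)$, independently for $m=1,\dots,M$.

**Lemma 2.1.** *Given $(X,Z,T,Y)$, the vectors $W^*,T_1,\dots,T_M$ are independent, with $W^*\sim\text{Normal}(X,\Sigma_M)$ and $T_m\sim\text{Normal}(X,\Sigma_b)$. Hence, if $\eta=\eta_0(Z)$, then $Y,Y_1,\dots,Y_M$ are independent and identically distributed given $(X,Z,W^*)$.*

*Proof.* We have $\mathrm{var}(\overline V)=\mathrm{cov}(V_m,\overline V)=\Sigma_c$ for $0\le m\le M$. So $\overline V$ has the law of $U_c$ and is independent of the differences $V_m-\overline V$. Therefore $(U_c+V_m-\overline V)_{m=0}^M$ has the law of $(V_m)_{m=0}^M$, and it is independent of $(X,Z,T,Y)$. ∎

**Remark 2.1.** The pair $(W^*,T_1)$ has the same law as $(W^*,T)$, so the study contains its own validation sample. To test a fully specified $\eta_0(\cdot)$, take any statistic of the responses, their copies and the $(W_i^*,Z_i)$, and permute $Y_i,Y_{i1},\dots,Y_{iM}$ within subjects. The resulting test has exact level for every $n$ and all values of $X_1,\dots,X_n$.

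**Theorem 2.1.** *Suppose that $\mathrm E|\mathcal S|^2<\infty$, $\mathrm E(\mathcal S|X,Z)=0$ and $M\Sigma_c<\Sigma_b$. Then, for almost every $z$,*

$$\frac{M}{M+1}\,\mathcal J_z(\Sigma_M)\le\mathcal I_z(\Sigma_c)\le\mathcal J_z(\Sigma_c), \tag{2.2}$$

*and hence $\{M/(M+1)\}\mathcal K(\Sigma_M)\le\mathcal F(\Sigma_c)\le\mathcal K(\Sigma_c)$. For each $M$, the constant in (2.2) cannot be increased.*

The proof is in Appendix B. It takes the likelihood score of $(Y,W^*)$ and subtracts its average over the simulated responses. This recipe remains unbiased when the score is computed under a wrong latent law, or computed only approximately.

### 2.2. Reweighted corrected scores

A larger classical error can be accommodated by weighting. Choose a matrix $\Lambda$ with $0\le\Lambda<\Sigma_c^{-1}$ and put

$$a(w)=\exp(w^{\rm T}\Lambda w/2),\qquad \widetilde W=(I-\Sigma_c\Lambda)W,\qquad \Sigma_\Lambda=\Sigma_c-\Sigma_c\Lambda\Sigma_c.$$

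Completing the square shows that, for bounded $g$,

$$\mathrm E\{a(W)g(\widetilde W)|X=x\}=\bar a(x)\int g(u)\phi_{\Sigma_\Lambda}(u-x)\,du, \tag{2.3}$$

where $\bar a(x)$ is a positive constant times $\exp\{x^{\rm T}(\Sigma_\Lambda^{-1}-\Sigma_c^{-1})x/2\}$. Thus weighting lowers the classical covariance to $\Sigma_\Lambda$. It also changes the latent law, which is harmless for a functional method.

Suppose that $\Delta=\Sigma_b-\Sigma_\Lambda>0$. Generate $V\sim\text{Normal}(0,\Delta)$, now set

$$T^*=\widetilde W+V,\qquad W^*=\widetilde W-\Sigma_\Lambda\Delta^{-1}V, \tag{2.4}$$

and draw $Y^*$ from $p(\cdot|T^*,\eta)$. For a bounded function $h$, define the corrected score

$$\psi_h(Y,W;\eta)=a(W)\,\mathrm E\{h(Y,W^*)-h(Y^*,W^*)\,|\,Y,W\}. \tag{2.5}$$

When $\widetilde W\sim\text{Normal}(x,\Sigma_\Lambda)$, the two vectors in (2.4) are uncorrelated, with covariance matrices $\Sigma_b$ and $\Sigma'=(\Sigma_\Lambda^{-1}-\Sigma_b^{-1})^{-1}$. By (2.3),

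$$\mathrm E(\psi_h|X=x,Z=z)=\bar a(x)\iint h(y,u)\,[q\{y|x,\eta_0(z)\}-q(y|x,\eta)]\,\phi_{\Sigma'}(u-x)\,du\,d\nu(y). \tag{2.6}$$

So $\psi_h$ is exactly unbiased at the true parameter. The same holds if the expectation in (2.5) is replaced by an average over any finite number of draws.

**Remark 2.2.** Formally setting $\Lambda=0$ and $\Sigma_b=0$ gives $V$ the covariance matrix $-\Sigma_c$. Both vectors in (2.4) then become the complex covariate of [17, 21].

### 2.3. Asymptotic properties

Enumerate as $Q_1,Q_2,\dots$ the rectangles with rational vertices in $(y,u)$-space, and put

$$h_j(y,u)=2^{-j}e^{-|u|^2}1_{Q_j}(y,u).$$

Let $\Psi=(\psi_{h_1},\psi_{h_2},\dots)$, a random element of the sequence space $\ell_2$, and write $\Psi_i(\eta)$ for its value on subject $i$.

Split $[0,1]$, the range of $Z$, into $K=\lceil n^{2/5}\rceil$ equal cells. Let $n_k$ be the number of subjects in cell $k$ and $\overline\Psi_k(\eta)$ their average. Let $\widetilde\eta_k$ minimize $\|\overline\Psi_k(\eta)\|$ over the parameter set. With $\lambda_n=1/\log n$ and $L_n=\exp\{(\log n)^{1/2}\}$, put

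$$\widehat D_k=\partial_\eta\overline\Psi_k(\widetilde\eta_k),\qquad \widehat\Gamma_k=\lambda_nI+n_k^{-1}\sum_{i\in\text{cell }k}1\{a(W_i)\le L_n\}\Psi_i(\widetilde\eta_k)\Psi_i(\widetilde\eta_k)^{\rm T},$$

and $\widehat{\mathcal I}_k=\widehat D_k^{\rm T}\widehat\Gamma_k^{-1}\widehat D_k$. Take one Newton step in each cell,

$$\widehat\eta_k=(\widehat{\mathcal B}_k^{\rm T},\widehat\theta_k)^{\rm T}=\widetilde\eta_k-\widehat{\mathcal I}_k^{-1}\widehat D_k^{\rm T}\widehat\Gamma_k^{-1}\overline\Psi_k(\widetilde\eta_k),$$

and combine the cells by profiling:

$$\widehat{\mathcal F}=\sum_k\frac{n_k}{n}\widehat{\mathcal I}_k^{\rm pf},\qquad \widehat{\mathcal B}=\widehat{\mathcal F}^{-1}\sum_k\frac{n_k}{n}\widehat{\mathcal I}_k^{\rm pf}\widehat{\mathcal B}_k.$$

The estimator is defined arbitrarily if a cell is empty or an inverse does not exist.

Conditions A1–A3 of Appendix A ask for smoothness, and for identifiability when $X$ is observed. Condition A4 asks that $\Sigma_\Lambda<\Sigma_b$ and that $a(W)$ have a moment of order above two. It holds with $\Lambda=0$, for every latent law, whenever $\Sigma_c<\Sigma_b$.

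**Theorem 2.2.** *Assume A1–A4.*

*(a) There is a positive definite matrix $\mathcal F_0\le\mathcal F(\Sigma_c)$ such that $\widehat{\mathcal F}\to\mathcal F_0$ in probability and*

$$n^{1/2}(\widehat{\mathcal B}-\mathcal B_0)\Rightarrow\text{Normal}(0,\mathcal F_0^{-1}).$$

*(b) If $\Lambda=0$, then $\mathcal F_0\ge\{M/(M+1)\}\mathcal K(\Sigma_M)$ for every $M$ with $M\Sigma_c<\Sigma_b$.*

The proof is in Appendix C. The tails of $W$ determine how large $\Lambda$ may be. Condition A5 says that $W$ has conditional density $\exp\{-w^{\rm T}\Omega w/2+o(|w|^2)\}$, where $\Omega$ is zero or positive definite. Define

$$\Sigma_*=\Sigma_c-\tfrac12\Sigma_c\Omega\Sigma_c. \tag{2.7}$$

**Corollary 2.1.** *Assume A1–A3, A5 and $\Sigma_b>\Sigma_*$. Then the conclusion of Theorem 2.2(a) holds with $\Lambda=\Omega/r'$, for every $r'>2$ sufficiently close to $2$.*

*Proof.* We have $\Sigma_\Lambda\to\Sigma_*$ as $r'\downarrow2$, and the conditional moments of $a(W)$ of any order $r\in(2,r')$ are bounded. So A4 holds. ∎

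**Remark 2.3.** For $d=1$, let $\kappa=\Sigma_c/(\Sigma_b+\Sigma_c)$ be the classical share and put $\rho=1-\Sigma_c\Omega$. The condition $\Sigma_b>\Sigma_*$ reads

$$\kappa<\frac{2}{3+\rho}. \tag{2.8}$$

Here $\rho=0$ for bounded $X$, and $\rho=1$ for a latent density with exponential or heavier tails. For normal $X$, $\rho$ is the reliability $\mathrm{var}(X|Z)/\mathrm{var}(W|Z)$.

**Remark 2.4.** No smoothness in $t$ is needed. If $p$ is not smooth in $\eta$, as when $\eta$ includes a change point, replace $p$ by its convolution in $t$ with $\phi_{\epsilon\Sigma_b}$ and replace $\Sigma_b$ by $(1-\epsilon)\Sigma_b$. The law of the data is unchanged, the strict inequalities survive for small $\epsilon$, and A1 is required only of the smoothed model.

## 3. Special case: Binary regression

Let $Y\in\{0,1\}$. Condition A6 requires the support of $G_z$ to have positive Lebesgue measure. It also requires both probabilities $\mathrm{pr}(Y=y|W=w,Z=z)$ to be $\exp\{o(|w|^2)\}$. For bounded $X$ and a nondegenerate response, this second requirement is automatic.

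### 3.1. Comparison with the efficiency bound

**Theorem 3.1.** *Assume A1–A6 with $\Omega$ positive definite. Then*

$$\mathcal F(s\Sigma_c)\le\mathcal F_0\le\mathcal F(\Sigma_c)\qquad\text{for every }s>1.$$

*The function $s\mapsto\mathcal F(s\Sigma_c)$ is nonincreasing. Hence $\widehat{\mathcal B}$ attains the semiparametric efficiency bound unless $s=1$ is one of its at most countably many discontinuities.*

The proof is in Appendix D. The estimator uses no working model for $G_z$. The slack $s>1$ is needed in our proof because the limiting approximation problem is of Newman–Shapiro type, and such problems can have a negative answer ([1]). We do not know whether a discontinuity can occur here.

### 3.2. Beyond the threshold

Call a measurable curve $m:\mathbb R\to[0,1]$ *regular* if it has the following two properties.

(i) For some $t_0,\delta>0$ there are bounded holomorphic functions $m_\pm$ on the sectors $\{t\in\mathbb C:|\arg(\pm t-t_0)|<\delta\}$ such that $m(t)-m_\pm(t)=O(e^{-Rt^2})$ as $t\to\pm\infty$, for every $R$.

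(ii) The curve $m$ is not almost everywhere equal to an entire function bounded by $Ce^{C|t|^2}$ on $\mathbb C$ for some $C$.

Property (i) places no restriction on bounded intervals. With $H$ the logistic distribution function, regular curves include:

- $H\{P(t)\}$ for any nonconstant polynomial $P$, and the excess relative risk curve of Section 4, all of which have complex poles;
- the complementary log-log curve, which is entire of infinite order;
- nonconstant step functions with finitely many steps.

A probit curve with linear predictor violates (ii), because it is itself a step function smoothed by normal error.

**Theorem 3.2.** *Assume A5 and A6. Suppose that $p\{1|t,\eta_0(z)\}=m_z(v^{\rm T}t)$, where every $m_z$ is regular and*

$$v^{\rm T}\Sigma_bv<v^{\rm T}\Sigma_*v.$$

*(a) Then $\mathcal N_z(\Sigma_c)=\{0\}$ for every $z$. In particular, the semiparametric information for $\mathcal B$ is zero.*

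*(b) Suppose also that the law of $(Y,X,Z)$ is differentiable in quadratic mean in $\mathcal B$ at $\mathcal B_0$. Let $c$ be a unit vector, $R>0$ and $t_n=2Rn^{-1/2}$. There is a bounded $b(x,z)$ with $\mathrm E\{b(X,Z)|Z\}=0$ such that every estimator $\widetilde{\mathcal B}$ satisfies*

$$\liminf_{n\to\infty}\ \max\ \mathrm{pr}\{n^{1/2}|c^{\rm T}(\widetilde{\mathcal B}-\mathcal B)|\ge R\}\ge1/3.$$

*The maximum is over the two points $(\mathcal B_0,\theta_0,G_z)$ and $(\mathcal B_0+t_nc,\theta_0,\{1-t_nb(\cdot,z)\}G_z)$. Under A2, $b$ can be taken Lipschitz.*

The proof is in Appendix E. Since $R$ is arbitrary, no estimator is root-$n$ consistent locally uniformly. For $d=1$, the bound (2.8) is therefore sharp for each regular curve satisfying our conditions, whatever its slope and whatever the total error variance.

**Remark 3.1.** With no Berkson error, linear logistic regression has the conditional score of Stefanski and Carroll ([25]). Under A5 and A6, Theorem 3.2 shows that an arbitrarily small normal Berkson component leaves no nonzero square integrable unbiased estimating function. In particular, the efficient score of [16, 27] vanishes. Root-$n$ estimation returns when the Berkson component is large enough.

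## 4. Application to the excess relative risk model

Let $T$ be the true log-dose, and consider

$$\mathrm{pr}(Y=1|T,Z)=H\{\log(1+\gamma_0e^T)+\theta_0(Z)\}, \tag{4.1}$$

with $(\gamma,\theta)$ in a compact rectangle on which $\gamma>0$. Apart from a term for sex, the Nevada Test Site analysis in [17] uses this model with $e^T$ replaced by its mean given $X$. We do not make that replacement.

Assume A2, and let $X$ given $Z$ have a density of one of the three types listed in Appendix A. The first two parameter derivatives of $\log p$ are bounded. This gives A1, a bounded score and differentiability in quadratic mean. The function $q$ is analytic in $x$, and normal convolution is injective. Hence A3 reduces to two evident facts: the curve (4.1) determines $(\gamma,\theta)$, and the functions $1$ and $e^t/(1+\gamma e^t)$ are linearly independent. Both response probabilities exceed a multiple of $e^{-|t|}$, so A6 holds.

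Thus $\gamma_0$ is root-$n$ estimable if $\kappa<2/(3+\rho)$, and its information is zero if $2/(3+\rho)<\kappa<1$. The value $\kappa=1/2$ adopted in [17] lies on the favorable side for bounded and for normal latent log-doses, and any sufficiently small $\Lambda>0$ can then be used.

The actual study also has subject-specific error variances. Lemma 2.1, Remark 2.1 and the unbiasedness in (2.6) concern one subject at a time, so they allow such variances and any further error-free covariates. Theorem 2.2 is stated for common variances only.

## 5. Discussion

For normal errors with known covariance matrices, the possibility of root-$n$ functional estimation across regression models is governed by the single matrix $\Sigma_b-\Sigma_*$. If it is positive definite, every model satisfying our conditions can be estimated at that rate. If it has a negative eigenvalue, every regular binary model in the corresponding direction has zero information, subject to A6.

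We have not settled the boundary case, in which $\Sigma_b-\Sigma_*$ is positive semidefinite and singular. Full efficiency is proved only for binary responses, and for other responses we have the bound in Theorem 2.2(b). The functions $h_j$ and the tuning constants were chosen for the proof, and we have not studied their numerical performance.

## Appendix A: Conditions and assumptions

Throughout the appendices, $C$ and $c_0$ denote positive constants that may change from line to line.

**A1.** The parameter $\eta$ ranges over a compact convex set $\Xi$. The density $p(y|t,\eta)$ is twice continuously differentiable in $\eta$ on $\Xi$, and $\int\sup_{\eta\in\Xi}|\partial_\eta^jp(y|t,\eta)|\,d\nu(y)\le Ce^{C|t|}$ for $j=1,2$.

**A2.** $Z$ has a density on $[0,1]$ that is bounded away from zero. The function $\eta_0$ is Lipschitz and takes values in the interior of $\Xi$. Moreover, $|\int g\,d(G_z-G_{z'})|\le C|z-z'|$ for all 1-Lipschitz $g$ with $|g|\le1$.

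**A3.** For every $z$, if $q(\cdot|x,\eta)$ and $q\{\cdot|x,\eta_0(z)\}$ define the same law for $G_z$-almost all $x$, then $\eta=\eta_0(z)$. The matrix $\mathrm E(\mathcal S\mathcal S^{\rm T}|Z=z)$ is positive definite for every $z$ and bounded in $z$.

**A4.** $\Sigma_\Lambda<\Sigma_b$, and $\sup_z\mathrm E\{a(W)^r|Z=z\}<\infty$ for some $r\in(2,3]$.

**A5.** For a matrix $\Omega$ that is zero or positive definite, the density of $W$ given $Z=z$ is $\exp\{-w^{\rm T}\Omega w/2+o(|w|^2)\}$ as $|w|\to\infty$, uniformly in $z$.

**A6.** $Y$ is binary. For every $z$, the support of $G_z$ has positive Lebesgue measure, and $\log\mathrm{pr}(Y=y|W=w,Z=z)=o(|w|^2)$ for $y=0,1$.

Any location mixture of $\phi_{\Sigma_c}$ exceeds $c_0e^{-C|w|}\phi_{\Sigma_c}(w)$, so A5 forces $\Omega\le\Sigma_c^{-1}$. Condition A5 holds in each of the following cases:

- $X$ is bounded, with $\Omega=\Sigma_c^{-1}$;
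- $G_z$ is normal with bounded mean and covariance $\Sigma_x>0$, with $\Omega=(\Sigma_x+\Sigma_c)^{-1}$;
- $G_z$ has a density exceeding $c_0e^{-C|x|}$, with $\Omega=0$.

In the first case the last part of A6 holds unless $Y$ is degenerate, because $q$ is then continuous and positive. In the other two it holds if $p(y|t,\eta)\ge c_0e^{-C|t|}$. Indeed, $q$ then exceeds a multiple of $e^{-\epsilon|x|^2}$ for every $\epsilon>0$, and one integrates this bound against $\phi_{\Sigma_c}(w-x)\,dG_z(x)$.

## Appendix B: Proof of Theorem 2.1

Condition on $Z=z$, fix a vector $c$, and use the construction of Section 2.1 at the true parameter. Let $h(Y,W^*)=\mathrm E(c^{\rm T}\mathcal S|Y,W^*)$. By Lemma 2.1, $\mathrm Eh^2=c^{\rm T}\mathcal J_z(\Sigma_M)c$. Put

$$R=h(Y,W^*)-M^{-1}\sum_{m=1}^Mh(Y_m,W^*),\qquad \psi=\mathrm E(R|Y,W).$$

The simulation uses only $W$, so $\psi=\mathrm E(R|Y,W,X)$. Lemma 2.1 gives $\mathrm E(R|X)=0$, and hence $\psi\in\mathcal N_z(\Sigma_c)$.

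Given $X$, the pair $(Y_m,W^*)$ is independent of $\mathcal S$, which has conditional mean zero. Therefore

$$\mathrm E(\psi\,c^{\rm T}\mathcal S)=\mathrm E(R\,c^{\rm T}\mathcal S)=\mathrm Eh^2.$$

By Lemma 2.1 again,

$$\mathrm E\psi^2\le\mathrm ER^2=(1+M^{-1})\,\mathrm E\,\mathrm{var}\{h(Y,W^*)|X,W^*\}\le(1+M^{-1})\,\mathrm Eh^2.$$

The Cauchy–Schwarz inequality gives $\{\mathrm E(\psi\,c^{\rm T}\mathcal S)\}^2\le\mathrm E\psi^2\cdot c^{\rm T}\mathcal I_z(\Sigma_c)c$, and the first inequality in (2.2) follows. The second holds because $\mathcal N_z(\Sigma_c)$ consists of functions of $(Y,W)$. Profiling and averaging over $Z$ give the statement about $\mathcal F$.

For sharpness, take $d=1$ and $Y=\eta+T+\varepsilon$, where $X$ and $\varepsilon$ are independent Normal$(0,\delta)$. Using $Y$ alone shows that $\mathcal J_z(\Sigma_M)\ge(\Sigma_b+2\delta)^{-1}$. In the submodel where only $\eta$ and the mean of $X$ are unknown, $(Y,W)$ is normal with free mean vector and $\eta=\mathrm E(Y-W)$. Thus

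$$\mathcal I_z(\Sigma_c)\le\{\mathrm{var}(Y-W)\}^{-1}=(\Sigma_b+\Sigma_c+\delta)^{-1}.$$

As $\delta\downarrow0$ and $\Sigma_b\downarrow M\Sigma_c$, the resulting upper bound on $\mathcal I_z(\Sigma_c)/\mathcal J_z(\Sigma_M)$ tends to $M/(M+1)$. ∎

## Appendix C: Proof of Theorem 2.2

Define

$$\mu(z,\eta)=\mathrm E\{\Psi(\eta)|Z=z\},\qquad D(z)=\partial_\eta\mu\{z,\eta_0(z)\},$$

$$\Gamma_n(z,\eta)=\lambda_nI+\mathrm E[1\{a(W)\le L_n\}\Psi(\eta)\Psi(\eta)^{\rm T}|Z=z].$$

An omitted argument $\eta$ means the true value.

**Lemma C.1.** *Assume A1–A4.*

*(i) $\Psi$ and its first two derivatives in $\eta$ have norm at most $Ca(W)e^{-c_0|W|^2}$.*

*(ii) $\mu(z,\eta)=0$ if and only if $\eta=\eta_0(z)$. Moreover, $D(z)=-\mathrm E(\Psi\mathcal S^{\rm T}|Z=z)$, and $D(z)$ is injective.*

*(iii) $\partial_\eta\mu$ is Lipschitz in $\eta$ and Hölder of order $1-1/r$ in $z$. The operator $\Gamma_n$ is Lipschitz in $(z,\eta)$ with constant $CL_n^2$.*

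*Proof.* (i) We have $\sum_jh_j(y,u)^2\le e^{-2|u|^2}$. By A1, the norms in question are at most $Ca(W)\mathrm E(e^{-|W^*|^2+C|T^*|}|W)$. Now apply the Cauchy–Schwarz inequality and (2.4), noting that $I-\Sigma_c\Lambda$ is invertible.

(ii) By (2.6), $\mu\{z,\eta_0(z)\}=0$. Conversely, suppose $\mu(z,\eta)=0$, and let $g(y,x)$ be the difference of densities in (2.6). For each rational rectangle $B$ in $y$-space, the continuous function

$$u\mapsto\int\phi_{\Sigma'}(u-x)\Big\{\int_Bg(y,x)\,d\nu(y)\Big\}\bar a(x)\,dG_z(x)$$

must vanish. By uniqueness of Laplace transforms, the term in braces is zero for $G_z$-almost all $x$. There are countably many $B$, so $g=0$ almost everywhere, and A3 gives $\eta=\eta_0(z)$.

The same argument applies to $g=c^{\rm T}\partial_\eta q$, because $\int|\partial_\eta q|\,d\nu\le Ce^{C|x|}$. It shows that $D(z)c=0$ implies $c^{\rm T}\mathcal S=0$ almost surely, and so $c=0$.

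The part of (2.5) involving $Y^*$ is a function of $W$, and so it is uncorrelated with $\mathcal S$. By (2.3), the covariance of the other part with $\mathcal S$ is minus the $\eta$-derivative of (2.6), integrated over $G_z$. This is the stated identity.

(iii) The derivative $\partial_\eta\Psi$ depends only on $W$. Let $f_z$ be the density of $W$ given $Z=z$. Normal smoothing maps bounded functions to bounded Lipschitz functions, so A2 gives $\int|f_z-f_{z'}|\le C|z-z'|$. By Hölder's inequality and A4,

$$\int a\,|f_z-f_{z'}|\le C|z-z'|^{1-1/r}.$$

Together with (i), this proves the first claim.

The integrand defining $\Gamma_n$ and its $\eta$-derivative are bounded by $CL_n^2e^{-c_0|W|^2}$. Consider its mean given $X=x$ when the true parameter is $\eta'$. This mean is Lipschitz in $x$, because the law of $(T,W)$ is Lipschitz in $x$ in total variation. It is Lipschitz in $\eta'$, because $e^{C|x|}\mathrm E(e^{-c_0|W|^2}|X=x)$ is bounded. Its bound and both Lipschitz constants are at most $CL_n^2$, and A2 completes the proof. ∎

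By continuity and compactness, the singular values of $D(z)$ are bounded away from zero and infinity. In Steps 1 and 2 we condition on $Z_1,\dots,Z_n$ and assume that $\min_kn_k\ge c_0n^{3/5}$, an event whose probability tends to one. Let $z_k$ be the midpoint of cell $k$, and let $\overline\eta_k$ be the average of $\eta_0(Z_i)$ over the cell. Its $\mathcal B$-component is $\mathcal B_0$.

**Step 1: the initial estimates.** Write $\overline\Psi_k(\overline\eta_k)=\xi_k+r_k$, where $\xi_k$ is the cell average of the centered variables $\Psi_i\{\eta_0(Z_i)\}$. The terms averaged in $r_k$ have norm at most $Ca(W_i)/K$. By Lemma C.1(iii), their means are

$$D(z_k)\{\overline\eta_k-\eta_0(Z_i)\}+O(K^{-3/2}),$$

and the leading parts sum to zero. With $e_k=\|\overline\Psi_k(\overline\eta_k)\|$, it follows that

$$\mathrm E\|r_k\|^2\le Cn^{-6/5},\qquad \mathrm Ee_k^2\le Cn^{-3/5}. \tag{C.1}$$

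We have $\sum_kn_k^{-1}=O(n^{-1/5})$. By Chebyshev's inequality, cell averages of Hilbert space valued variables with bounded second moments therefore approach their means uniformly in $k$. In particular, the cell averages of $a(W_i)$ are all bounded by a constant with probability tending to one. On that event, all $\overline\Psi_k$ have uniformly bounded first and second derivatives. Using a finite net in $\Xi$, we obtain

$$\max_k\sup_\eta\|\overline\Psi_k(\eta)-\mu(z_k,\eta)\|=o_p(1),\qquad \max_k\|\partial_\eta\overline\Psi_k(\overline\eta_k)-D(z_k)\|=o_p(1).$$

Here $\mu$ is continuous, since $\partial_\eta\mu$ is continuous and $\mu\{z,\eta_0(z)\}=0$. It vanishes only on the graph of $\eta_0$, so $\max_k|\widetilde\eta_k-\overline\eta_k|=o_p(1)$. Also $\|\overline\Psi_k(\widetilde\eta_k)-\overline\Psi_k(\overline\eta_k)\|\le2e_k$. A Taylor expansion now shows that, with probability tending to one, for all $k$,

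$$|\widetilde\eta_k-\overline\eta_k|\le Ce_k,\quad\text{and the singular values of }\widehat D_k\text{ lie in }[c_0,C]. \tag{C.2}$$

**Step 2: linearization.** Let $\epsilon=(2/5)(1/2-1/r)\in(0,1/15]$. Let $\widehat\Gamma_k(\overline\eta_k)$ denote $\widehat\Gamma_k$ evaluated at $\overline\eta_k$, and put

$$d_k=e_k+\|\partial_\eta\overline\Psi_k(\overline\eta_k)-D(z_k)\|+\|\widehat\Gamma_k(\overline\eta_k)-\Gamma_n(z_k)\|.$$

Bound the biases by Lemma C.1(iii) and the variances by Lemma C.1(i), using the Hilbert–Schmidt norm for the last term. Since $L_n=n^{o(1)}$, this gives $\mathrm Ed_k^2\le n^{-2/5-2\epsilon+o(1)}$, uniformly in $k$. On the events of Step 1,

$$\|\widehat D_k-D(z_k)\|+\|\widehat\Gamma_k-\Gamma_n(z_k)\|\le n^{o(1)}d_k.$$

The spectra of $\widehat\Gamma_k$ and $\Gamma_n$ lie in $[\lambda_n,CL_n^2]$. By (C.2) and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, every estimated matrix or operator below has norm at most $n^{o(1)}$ and lies within $n^{o(1)}d_k$ of its population version at $z_k$.

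Expanding $\overline\Psi_k(\overline\eta_k)$ around $\widetilde\eta_k$ gives

$$\widehat\eta_k-\overline\eta_k=-\widehat{\mathcal I}_k^{-1}\widehat D_k^{\rm T}\widehat\Gamma_k^{-1}\{\xi_k+r_k+O(e_k^2)\}.$$

Put $A_n(z)=D(z)^{\rm T}\Gamma_n(z)^{-1}D(z)$. For positive definite $A$, write

$$P(A)=A^{\rm pf}(I,0)A^{-1}=(I,\,-A_{\mathcal B\theta}A_{\theta\theta}^{-1}).$$

Then

$$\widehat{\mathcal F}(\widehat{\mathcal B}-\mathcal B_0)=-\sum_k\frac{n_k}{n}\{P(A_n)D^{\rm T}\Gamma_n^{-1}\}(z_k)\,\xi_k+R_n,$$

where $|R_n|\le n^{o(1)}\sum_k(n_k/n)(d_ke_k+\|r_k\|)$. By (C.1), this bound has mean at most $n^{o(1)}(n^{-1/2-\epsilon}+n^{-3/5})=o(n^{-1/2})$.

Within a cell, the coefficient of $\xi_k$ and the matrix $A_n^{\rm pf}$ vary by at most $n^{o(1)}K^{-1/2}$. A variance calculation therefore lets us replace $z_k$ by $Z_i$. With $s_{ni}=-D(Z_i)^{\rm T}\Gamma_n(Z_i)^{-1}\Psi_i$, we obtain

$$n^{1/2}\widehat{\mathcal F}(\widehat{\mathcal B}-\mathcal B_0)=n^{-1/2}\sum_iP\{A_n(Z_i)\}s_{ni}+o_p(1),\qquad \widehat{\mathcal F}=n^{-1}\sum_iA_n(Z_i)^{\rm pf}+o_p(1). \tag{C.3}$$

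**Step 3: the limit.** Fix $z$ and define $\mathcal R:\ell_2\to L^2$ by $\mathcal Ru=u^{\rm T}\Psi$. Let $\mathcal N_z^0\subset\mathcal N_z(\Sigma_c)$ be the closure of its range. Let $s_0$ be the projection of $\mathcal S$ on $\mathcal N_z^0$, and let $\mathcal I_z^0$ be its covariance matrix.

By A4, $\|\Gamma_n(z)-\lambda_nI-\mathcal R^*\mathcal R\|\le CL_n^{2-r}=o(\lambda_n^2)$. By Lemma C.1(ii), $D(z)=-\mathcal R^*\mathcal S^{\rm T}$. Hence, componentwise and uniformly in $z$,

$$s_n=\mathcal R(\lambda_nI+\mathcal R^*\mathcal R)^{-1}\mathcal R^*\mathcal S+o(1)\quad\text{in }L^2.$$

By the spectral theorem, the operator acting on $\mathcal S$ is a contraction that converges strongly to the projection on $\mathcal N_z^0$. Thus $s_n\to s_0$ in $L^2$, and $A_n(z)=\mathrm E(s_n\mathcal S^{\rm T}|Z=z)\to\mathcal I_z^0$.

The matrices $A_n(z)$ are bounded above by A3. They are bounded below because $\|\Gamma_n(z)\|\le C$. By dominated convergence over $z$, we may replace $s_n$ and $A_n$ in (C.3) by their limits. The variable $P(\mathcal I_Z^0)s_0$ has conditional mean zero and conditional covariance matrix $(\mathcal I_Z^0)^{\rm pf}$. The central limit theorem proves (a), with $\mathcal F_0=\mathrm E\{(\mathcal I_Z^0)^{\rm pf}\}$.

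**Step 4: part (b).** At the true parameter, define the finite measure

$$\pi(B)=\mathrm E[a(W)^2\{1_B(Y,W^*)+1_B(Y^*,W^*)\}|Z=z].$$

We have $\mathrm E(\psi_h^2|Z=z)\le2\int h^2d\pi$, and the $h_j$ span a dense subspace of $L^2(\pi)$. Therefore

$$\psi_h\in\mathcal N_z^0\quad\text{for every }h\in L^2(\pi). \tag{C.4}$$

Let $\Lambda=0$. By symmetry, the function $\psi$ of Appendix B equals $\mathrm E\{h(Y,W^*)-h(Y_1,W^*)|Y,W\}$. In Section 2.1, $T_1-W$ and $W^*-W$ have covariance matrices $\Sigma_b-\Sigma_c$ and $\Sigma_M-\Sigma_c$, and cross-covariance $-\Sigma_c$. The same joint law results from (2.4) when an independent $V'\sim\text{Normal}(0,\Sigma_M-\Sigma_1)$ is added to $W^*$.

So $\psi=\psi_{\widetilde h}$ with $\widetilde h(y,u)=\mathrm Eh(y,u+V')$, and $\widetilde h\in L^2(\pi)$ by Jensen's inequality. The lower bound of Appendix B therefore holds for $\mathcal I_z^0$, which proves (b). ∎

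## Appendix D: Proof of Theorem 3.1

We need two analytic lemmas. The isometry in the first is a form of the Segal–Bargmann transform ([7]). For $\Sigma>0$ and $0<\Omega<2\Sigma^{-1}$, put

$$\|\alpha\|_\Omega^2=\int|\alpha(w)|^2e^{-w^{\rm T}\Omega w/2}dw,\qquad Q_{\Sigma,\Omega}(x+\iota y)=x^{\rm T}(2\Omega^{-1}-\Sigma)^{-1}x+y^{\rm T}\Sigma^{-1}y.$$

**Lemma D.1.** *If $\|\alpha\|_\Omega<\infty$, then the transform $\bar\alpha(\zeta)=\int\alpha(w)\phi_\Sigma(w-\zeta)dw$ is entire on $\mathbb C^d$. For positive constants depending only on $\Sigma$ and $\Omega$,*

$$|\bar\alpha|^2\le C\|\alpha\|_\Omega^2\,e^{Q_{\Sigma,\Omega}},\qquad \int_{\mathbb C^d}|\bar\alpha|^2e^{-Q_{\Sigma,\Omega}}=C'\|\alpha\|_\Omega^2.$$

*Proof.* We have $|\phi_\Sigma(w-x-\iota y)|=\phi_\Sigma(w-x)e^{y^{\rm T}\Sigma^{-1}y/2}$. The Cauchy–Schwarz inequality and a Gaussian integral give analyticity and the pointwise bound.

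For real $s$, the transform of $\exp(s^{\rm T}w-s^{\rm T}\Sigma s/2)$ is $\exp(s^{\rm T}\zeta)$. Normalize both Gaussian weights to be probability densities. The inner product of the functions indexed by $s$ and $t$ then equals

$$\exp\{(s+t)^{\rm T}\Omega^{-1}(s+t)/2-s^{\rm T}\Sigma s/2-t^{\rm T}\Sigma t/2\}$$

on either side. These functions span a dense set for $\|\cdot\|_\Omega$, and the identity extends to the closure by the pointwise bound. ∎

**Lemma D.2.** *Let $\varphi$ be smooth and plurisubharmonic on $\mathbb C^d$, with $0\le\varphi\le C(1+|\zeta|^2)$, and let $\delta>0$. The functions $\exp(\iota\omega^{\rm T}\zeta)$, $\omega\in\mathbb R^d$, span a dense subspace of the entire functions in $L^2(e^{-\varphi-\delta|\zeta|^2})$.*

*Proof.* We use the following estimate ([10], Lemma 4.4.1). If $\Phi$ is a real $C^2$ function on $\mathbb C^d$ with complex Hessian at least $c_0I$, and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\Phi}<\infty$, then $\bar\partial u=f$ has a solution with $\int|u|^2e^{-\Phi}\le(2/c_0)\int|f|^2e^{-\Phi}$.

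For $0\le t\le1$, let $\mathcal H_t$ be the space of entire functions with

$$\|g\|_t^2=\int|g|^2e^{-t\varphi-\delta|\zeta|^2}<\infty.$$

These norms decrease in $t$. In $\mathcal H_0$ the exponentials are multiples of the reproducing kernels at the points of $\iota\mathbb R^d$. An entire function vanishing there is zero, so their span is dense in $\mathcal H_0$. Choose $\tau$, the reciprocal of an integer, such that $\tau\varphi\le\delta|\zeta|^2/4+C$. It suffices to show that $\mathcal H_{t-\tau}$ is dense in $\mathcal H_t$ for $t\ge\tau$.

Let $\chi$ be a smooth cutoff that equals one for $|\zeta|\le1$ and zero for $|\zeta|\ge2$, and put $\chi_R=\chi(\cdot/R)$. Let $\varrho\le|\zeta|^2$ be smooth and convex, equal to $|\zeta|^2$ for $|\zeta|\le2$, and of linear growth. Put

$$\Phi_R=t\varphi+\tfrac\delta2\{|\zeta|^2+R^2\varrho(\zeta/R)\}.$$

Its complex Hessian is at least $\delta I/2$. Also $\Phi_R\le t\varphi+\delta|\zeta|^2$, with equality on the support of $\chi_R$.

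Given $g\in\mathcal H_t$, solve $\bar\partial u=g\,\bar\partial\chi_R$ with $\int|u|^2e^{-\Phi_R}\le CR^{-2}\|g\|_t^2$. Then $g_R=\chi_Rg-u$ is entire, and $\|g_R-g\|_t\to0$ as $R\to\infty$. Finally, $\Phi_R\le(t-\tau)\varphi+\delta|\zeta|^2+C_R$, so $g_R\in\mathcal H_{t-\tau}$. ∎

*Proof of Theorem 3.1.* Fix $z$ and $s>1$. Realize the measurement with covariance $s\Sigma_c$ by adding independent noise to $W$. For $\psi_s\in\mathcal N_z(s\Sigma_c)$, put $\psi=\mathrm E(\psi_s|Y,W)$. This function belongs to $\mathcal N_z(\Sigma_c)$, has the same covariance with $\mathcal S$ as $\psi_s$, and has no larger variance. The same argument applies to any two scales, which proves monotonicity.

We will show that $\psi\in\mathcal N_z^0$. It then follows that $\mathcal I_z(s\Sigma_c)\le\mathcal I_z^0$, which gives the theorem.

Write $\psi_s=Y\alpha_s-\beta_s$, where $\alpha_s$ and $\beta_s$ are functions of the noisier measurement. Put $q(x)=q\{1|x,\eta_0(z)\}$ and $Q=Q_{\Sigma_c,\Omega}$. The function $q$ is entire, with $|q(x+\iota y)|^2\le\exp(y^{\rm T}\Sigma_b^{-1}y)$.

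Let $\Omega_s^{-1}=\Omega^{-1}+(s-1)\Sigma_c$. By A5, A6 and convolution, the joint density of $Y$ and the noisier measurement exceeds a multiple of $\exp\{-w^{\rm T}(\Omega_s+\epsilon I)w/2\}$ for every $\epsilon>0$. So Lemma D.1 applies to $\alpha_s$ and $\beta_s$ with $\Sigma=s\Sigma_c$. Let $F$ be the transform of $\alpha_s$. By unbiasedness, the transform of $\beta_s$ equals $qF$ on the support of $G_z$, and hence everywhere by A6.

We have $2\Omega_s^{-1}-s\Sigma_c>2\Omega^{-1}-\Sigma_c$ and $s\Sigma_c>\Sigma_c$. Thus $Q-Q_{s\Sigma_c,\Omega_s}$ is positive definite, and for some $\delta>0$,

$$|F|^2(1+|q|^2)\le Ce^{Q-2\delta|\zeta|^2}. \tag{D.1}$$

After decreasing $\delta$, the same bound holds with $\bar a$ in place of $F$. To see this, put $B=\Sigma_\Lambda^{-1}-\Sigma_c^{-1}$, so that

$$|\bar a(x+\iota y)|^2=C\exp(x^{\rm T}Bx-y^{\rm T}By).$$

Conditions A4 and A5 give $\Lambda\le\Omega/r<\Omega/2$. Hence

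$$B<\Sigma_*^{-1}-\Sigma_c^{-1}=(2\Omega^{-1}-\Sigma_c)^{-1},$$

which handles the real directions. The inequality $\Sigma_\Lambda<\Sigma_b$ gives $\Sigma_b^{-1}-B<\Sigma_c^{-1}$, which handles the imaginary directions.

Apply Lemma D.2 to the entire function $g=F/\bar a$, with $\varphi=\log(1+|g|^2)$. It provides exponential sums $g_k$ with $\int|g_k-g|^2e^{-\varphi-\delta|\zeta|^2}\to0$. Since $e^\varphi|\bar a|^2=|\bar a|^2+|F|^2$, the two versions of (D.1) imply

$$\int|\bar ag_k-F|^2(1+|q|^2)\,e^{-Q+\delta|\zeta|^2}\to0. \tag{D.2}$$

Take $h(y,u)=y\exp(\iota\omega^{\rm T}u+\omega^{\rm T}\Sigma'\omega/2)$. The score (2.5) then has the form $Y\alpha-\beta$ with $|\alpha|,|\beta|\le Ca$. By (2.3), the $\Sigma_c$-transforms of $\alpha$ and $\beta$ are $\bar ae^{\iota\omega^{\rm T}\zeta}$ and $q\bar ae^{\iota\omega^{\rm T}\zeta}$. Taking linear combinations, we get functions $Y\alpha_k-\beta_k$ whose coefficients have transforms $\bar ag_k$ and $q\bar ag_k$. By (C.4), their real parts lie in $\mathcal N_z^0$.

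Choose $\Omega'=(1-\epsilon)\Omega$ so close to $\Omega$ that $\Omega'>2\Lambda$ and $Q_{\Sigma_c,\Omega'}\ge Q-\delta|\zeta|^2$. By (D.2) and the isometry, $\alpha_k$ and $\beta_k$ converge in $\|\cdot\|_{\Omega'}$ to functions with transforms $F$ and $qF$.

The two coefficients of $\psi$ have these same transforms, and they have finite $\|\cdot\|_{(1+\epsilon)\Omega}$ norms by A5 and A6. The isometry for that norm identifies them with the limits. By A5, the norm $\|\cdot\|_{\Omega'}$ dominates the $L^2$ norm under the law of $W$. Hence $\mathrm{Re}(Y\alpha_k-\beta_k)\to\psi$ in $L^2$, and $\psi\in\mathcal N_z^0$. ∎

## Appendix E: Proof of Theorem 3.2

Fix $z$ and write $m=m_z$. Rescaling $v$ and $m$, assume that $v^{\rm T}\Sigma_bv=1<v^{\rm T}\Sigma_*v$. Let $\bar m=m*\phi_1$, so that $q\{1|x,\eta_0(z)\}=\bar m(v^{\rm T}x)$. Define the entire function

$$k(\zeta)=\int e^{\iota\zeta t}m(t)\phi_1(t)\,dt=e^{-\zeta^2/2}\,\bar m(\iota\zeta).$$

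It satisfies $|k(\zeta)|\le e^{|\zeta|^2/2}$ and $|k(-\bar\zeta)|=|k(\zeta)|$.

**Step 1: growth of $k$.** Let $0<\delta'<\min(\delta,\pi/4)$. We claim that

$$\log|k(\zeta)|\le o(|\zeta|^2)\ \text{ uniformly for }|\arg\zeta|\le\delta',\qquad \limsup_{R\to\infty}R^{-2}\log|k(R)|=0. \tag{E.1}$$

Fix $t_1>t_0$. The integral over $[-t_1,t_1]$ is at most $e^{t_1|\zeta|}$ in modulus. On the tails, the terms $m-m_\pm$ contribute $O(e^{\epsilon|\zeta|^2})$ for every $\epsilon>0$.

For the terms $m_\pm$, rotate the paths of integration to $t_1+se^{\iota\delta'}$ and $-t_1-se^{-\iota\delta'}$, $s\ge0$. The Gaussian factor justifies this because $\delta'<\pi/4$. On both paths, $|e^{\iota\zeta t}|\le e^{t_1|\zeta|}$ when $|\arg\zeta|\le\delta'$. This proves the first claim.

If the second claim failed, then $|k|\le Ce^{-c_0\zeta^2}$ on the real line. By Fourier inversion, $m$ would agree almost everywhere with an entire function bounded by $Ce^{C|t|^2}$. This contradicts regularity.

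**Step 2: reduction to one complex variable.** Let $\psi=Y\alpha-\beta\in\mathcal N_z(\Sigma_c)$. By A5 and A6, Lemma D.1 applies to $\alpha$ and $\beta$ with $\Sigma_c$ and $\Omega+\epsilon I$, for all small $\epsilon>0$. Let $F$ be the transform of $\alpha$. Unbiasedness and A6 show that the transform of $\beta$ is $\bar m(v^{\rm T}\zeta)F(\zeta)$. For every $\epsilon>0$, the squared moduli of both transforms are at most $C_\epsilon e^{Q+\epsilon|\zeta|^2}$, where

$$Q(x+\iota y)=x^{\rm T}(\Sigma_*^{-1}-\Sigma_c^{-1})x+y^{\rm T}\Sigma_c^{-1}y.$$

Suppose $\psi\ne0$. By the isometry, $F\not\equiv0$. Put $e=\Sigma_*v/(v^{\rm T}\Sigma_*v)$, so that $v^{\rm T}e=1$. There is a real $x_0$ with $v^{\rm T}x_0=0$ such that $f(\zeta)=F(x_0+\zeta e)$, $\zeta\in\mathbb C$, is not identically zero. Note that

$$Q(\pm\zeta e)+Q(\iota\zeta e)=|\zeta|^2e^{\rm T}\Sigma_*^{-1}e=|\zeta|^2/(v^{\rm T}\Sigma_*v).$$

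Choose $\gamma$ with $1/(v^{\rm T}\Sigma_*v)<\gamma<1$, and put $\Phi(\zeta)=f(\zeta)f(\iota\zeta)\not\equiv0$. Multiplying the bound for $f(\pm\zeta)$ by those for $f(\iota\zeta)$ and $\bar m(\iota\zeta)f(\iota\zeta)$ gives

$$|\Phi(\zeta)|\le Ce^{\gamma|\zeta|^2/2},\qquad |k(\zeta)|\max\{|\Phi(\zeta)|,|\Phi(\iota\zeta)|\}\le C\exp\{(\gamma|\zeta|^2-\mathrm{Re}\,\zeta^2)/2\}. \tag{E.2}$$

**Step 3: a contradiction.** We use the compactness theorem for subharmonic functions ([9], Theorem 4.1.9). Suppose a sequence of subharmonic functions on $\mathbb C$ is locally uniformly bounded above and does not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function, and this function dominates the pointwise upper limit of the subsequence everywhere.

By (E.1), choose $R_j\to\infty$ with $R_j^{-2}\log|k(R_j)|\to0$. Apply the theorem to

$$u_j(\zeta)=R_j^{-2}\log|k(R_j\zeta)|,\qquad w_j(\zeta)=R_j^{-2}\log|\Phi(R_j\zeta)|.$$

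Its hypotheses hold along every subsequence, because $u_j(1)\to0$ and $w_j(\zeta_0/R_j)\to0$ whenever $\Phi(\zeta_0)\ne0$. Let $u$ and $w$ be limits along a common subsequence. A continuous upper bound that holds almost everywhere on an open set for a subharmonic function holds everywhere on that set, by the sub-mean inequality. So the bounds (E.1) and (E.2) pass to the limits.

We get $u\le0$ on $|\arg\zeta|<\delta'$, while $u(1)\ge0$. By the maximum principle, $u=0$ on this sector. By symmetry, $u=0$ on the opposite sector too. Choose $\delta''\in(0,\delta')$ with $\cos2\delta''>\gamma$. Then (E.2) gives $w\le\gamma|\zeta|^2/2$ everywhere, and

$$w(\zeta)\le-(\cos2\delta''-\gamma)|\zeta|^2/2 \tag{E.3}$$

within angle $\delta''$ of each of the four half-axes.

The four remaining sectors have opening less than $\pi/2$, so the Phragmén–Lindelöf principle gives $w\le0$ on them as well. A subharmonic function bounded above on $\mathbb C$ is constant. By (E.3) the constant must be $-\infty$, contradicting $w\in L^1_{\rm loc}$. This proves (a).

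**Step 4: part (b).** Consider the functions $\mathrm E\{b(X,Z)|Y,W,Z\}$ with $b$ bounded and $\mathrm E(b|Z)=0$. They are dense among the square integrable functions of $(Y,W,Z)$ that are centered given $Z$. Indeed, a centered function orthogonal to all of them has mean zero given $(X,Z)$, and so it vanishes by (a). Under A2 it suffices to use Lipschitz $b$, since bounded Lipschitz functions are dense in $L^2$ and centering preserves this class.

We may therefore choose $b$ so that $\mathrm E(c^{\rm T}\mathcal S_{\mathcal B}-b|Y,W,Z)$ has $L^2$ norm at most $1/(3R)$, where $\mathcal S_{\mathcal B}$ is the score for $\mathcal B$ with $X$ observed. The path $\{\mathcal B_0+tc,\theta_0,(1-tb)G_z\}$ is differentiable in quadratic mean, with score $c^{\rm T}\mathcal S_{\mathcal B}-b$ when $X$ is observed. Differentiability in quadratic mean is preserved on passing to a statistic, and the new score is the conditional expectation of the old one ([12]).

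Let $f_t$ be the density of $(Y,W,Z)$ along this path. Then

$$\limsup_{n\to\infty}\ n\int\big(f_{t_n}^{1/2}-f_0^{1/2}\big)^2\le\frac{(2R)^2}{4(3R)^2}=\frac19.$$

So the total variation distance between the two laws of the sample is at most $1/3+o(1)$. The two values of $c^{\rm T}\mathcal B$ differ by $2Rn^{-1/2}$. The two error probabilities in (b) therefore sum to at least $2/3-o(1)$, which proves the claim. ∎
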